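\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\barr}{barr}

\begin{document}

\title{TRANSFINITE MOTZKIN RANK AND THE NONEXISTENCE OF BOREL CRITERIA FOR
ATTAINMENT ON CLOSED CONVEX SETS}
\author{Claude}
\date{Autonomous unpublished manuscript}
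\maketitle

\begin{abstract}
\noindent We determine how far the closed convex sets with a closed Gauss range
are from being Motzkin decomposable. Each of them has a countable ordinal rank,
which is at most $1$ exactly for the Motzkin decomposable sets. The rank is at
most $1$ for sets defined by finitely many real analytic convex inequalities
and at most $n-1$ for semialgebraic subsets of $\R^n$, $n\geq2$, whereas one
$C^\infty$ convex inequality in $\R^3$ can produce any countable successor
ordinal. Every Borel sufficient condition reaches only a bounded set of ranks.
The sets with a closed Gauss range and the Frank--Wolfe sets form complete
coanalytic classes for $n\geq3$. The same holds for the Minkowski sets, the
generalized Minkowski sets and the cones with a closed projection precisely
when $n\geq4$.
\end{abstract}

\section{Introduction}

By Motzkin's theorem, a convex polyhedron is the sum of a polytope and a
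polyhedral cone, and this explains why bounded linear programs have solutions.
The explanation applies to every sum of a compact convex set and a closed
convex cone. Such sums are called \emph{Motzkin decomposable}; they and their
variants have been studied in \cite{GGMT,GMT,IMT,So,DL}. Their Gauss range, that
is, the set of their outer unit normals, is closed. One would like to have a
converse, which recovers a representation of a set from the solvability of the
optimization problems posed on it. Mart\'{\i}nez-Legaz and Pintea studied the
sets with a closed Gauss range in \cite{MP1}, and they stated in
\cite[Proposition 13]{MP2} that all of them are Motzkin decomposable. They also
investigated the \emph{Minkowski} and \emph{generalized Minkowski} sets, which
are the convex hulls of their extreme points and of their minimal faces,
respectively \cite{MP,MP2}.

That proposition is false in $\R^3$ (Remark \ref{example}). Our main result is
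that it cannot be repaired by any other decomposition. For $n\geq3$, the
closedness of the Gauss range is not equivalent to any Borel condition on the
set, nor to the existence of auxiliary data (compact sets, cones, linear maps,
sequences of these, and so on) standing in a Borel relation to the set. What
takes the place of such a criterion is a hierarchy of length $\omega_1$. Its
first level consists of the Motzkin decomposable sets, and every sufficient
condition of the kind just described is confined to one of its levels. We also
find all the recession cones for which the proposition is true, and we prove it
for real analytic convex constraints. The obstruction extends to the
Frank--Wolfe property, the Minkowski property, the closedness of linear images
and the existence of Lagrange multipliers. It does not affect criteria that
quantify over all directions, flats or faces, such as the absence of asymptotes
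\cite{Kl60,MNS}; it shows that such a quantifier cannot be removed.

Our models are Mazurkiewicz's theorem that the differentiable functions form a
complete coanalytic set (see \cite[Section 33]{Ke}) and the rank of Kechris and
Woodin \cite{KW}. Transfinite derivation, coding by trees and the boundedness
argument are standard tools of that theory. The closest result known to us is
infinite dimensional: by James's theorem, attainment on the unit ball of a
Banach space means reflexivity, and Bossard \cite{Bo} showed that reflexivity of
separable spaces is complete coanalytic. In finite dimensions, the descriptive
complexity of the set of exposed points of a convex body is studied in
\cite{HL}, and that of the class of WDC sets in \cite{PZ}. We know of no earlier
result of this type for the classes considered here.

Section 2 introduces the rank and collects the tools. Section 3 contains the
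main theorems on the Gauss range and their epigraphic version. In Section 4 we
find the possible ranks for real analytic, semialgebraic and smooth constraints,
and we treat the Frank--Wolfe sets. Section 5 deals with the Minkowski
property, and Section 6 with linear images and constraint qualifications.

\section{Definitions and preliminary results}

We write $B$ for the closed unit ball of the Euclidean space at hand,
$\N:=\{1,2,\ldots\}$, and $\CC_n$ for the family of nonempty closed convex
subsets of $\R^n$. The recession cone, lineality, barrier cone, support function
and normal cone mapping of $C\in\CC_n$ are denoted by $0^+C$, $\lin C$,
$\barr C$, $\sigma_C$ and $N_C$, and $K^0$ is the polar of a cone $K$. Thus
$N_C(\R^n)$ consists of the vectors $u$ such that $\langle u,\cdot\rangle$
attains its maximum on $C$. By \cite[Corollaries 14.2.1 and 23.5.3, Theorem
23.4]{R70},
\begin{equation}
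\ri\,(0^+C)^0\subseteq N_C(\R^n)\subseteq\barr C\subseteq(0^+C)^0 .
\label{incl}
\end{equation}
The closure of the \emph{Gauss range} $N_C(\R^n)\cap S^{n-1}$ is therefore
$S_C:=(0^+C)^0\cap S^{n-1}$ (compare \cite{Wu}). We let $\GG_n$ be the class of
those $C\in\CC_n$ whose Gauss range is closed, that is, for which
$N_C(\R^n)=(0^+C)^0$.

With Painlev\'e--Kuratowski convergence, $\CC_n$ is a Polish space. Its Borel
sets are generated by the classes $\{C:C\cap V\neq\emptyset\}$ with $V$ open (see
\cite[Chapter 4]{RW} and \cite[Section 12.C]{Ke}). The relations $x\in C$ and
$d\in0^+C$ are closed in $\CC_n\times\R^n$. Functions are identified with their
epigraphs when we speak about classes of functions.

A subset of a Polish space is \emph{analytic} if it is the projection of a
Borel subset of a product with another Polish space, and \emph{coanalytic} if
its complement is analytic. We call it \emph{hard} if every coanalytic subset of
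a Polish space is its preimage under a Borel map, and \emph{complete
coanalytic} if it is both coanalytic and hard. A hard set is not analytic, and
in particular it is not Borel. We shall use three classical theorems.

\begin{itemize}
\item[(D1)] The trees on $\N$ without infinite branches form a complete
coanalytic subset of the compact space of all trees on $\N$ \cite[27.1]{Ke}.

\item[(D2)] If $X,Y$ are Polish and $R\subseteq X\times Y$ is a Borel set all of
whose sections $R_x$ are $\sigma$-compact, then the projection of $R$ on $X$ is
Borel (Arsenin--Kunugui, \cite[18.18]{Ke}).

\item[(D3)] If an analytic relation $\prec$ on a Polish space has no infinite
descending chain, then its rank function $r(x):=\sup\{r(y)+1:y\prec x\}$ is
bounded by a countable ordinal \cite[31.1]{Ke}.
\end{itemize}

For $C\in\CC_n$ and $u\in S^{n-1}$, the size of the smallest maximizer is
\[
m_C(u):=\min\{\|x\|:u\in N_C(x)\}\qquad(\min\emptyset:=+\infty).
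\]
The function $(C,u)\mapsto m_C(u)$ is lower semicontinuous (l.s.c.). Indeed, if
$C_k\to C$, $u_k\to u$, $x_k\to x$ and $u_k\in N_{C_k}(x_k)$, then $u\in N_C(x)$,
because each point of $C$ is a limit of points of the sets $C_k$.

\begin{definition}
Let $S$ be a compact metric space and $\varphi:S\to[0,+\infty]$ be l.s.c. Put
$Z_0(\varphi):=S$. Let $Z_{\alpha+1}(\varphi)$ be the set of those points of
$Z_\alpha(\varphi)$ that have no neighborhood in $Z_\alpha(\varphi)$ on which
$\varphi$ is bounded, and take intersections at limit ordinals. The \emph{rank}
$\rho(\varphi)$ is the least $\alpha$ with $Z_\alpha(\varphi)=\emptyset$, and
$\infty$ if there is none. For $C\in\CC_n$ we put
$Z_\alpha(C):=Z_\alpha(m_C|_{S_C})$ and call $\rho(C):=\rho(m_C|_{S_C})$ the
\emph{Motzkin rank} of $C$.
\end{definition}

\begin{remark}
\label{baire}
The sets $Z_\alpha(\varphi)$ are compact, and a point where $\varphi=+\infty$
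belongs to all of them. If $\varphi$ is finite, Baire's theorem, applied to the
closed sets $\{\varphi\leq k\}$, shows that $Z_{\alpha+1}(\varphi)$ is nowhere
dense in $Z_\alpha(\varphi)$. A strictly decreasing transfinite sequence of
closed subsets of $S$ is countable. Hence $\rho(\varphi)$ is a countable ordinal
if and only if $\varphi$ is finite. By compactness, it is then $0$ or a
successor.
\end{remark}

\begin{proposition}
\label{basic}
A set $C\in\CC_n$ has a closed Gauss range if and only if $\rho(C)$ is a
countable ordinal. It is Motzkin decomposable if and only if $\rho(C)\leq1$.
\end{proposition}

\begin{proof}
The first assertion follows from Remark \ref{baire}. The second one is
essentially \cite[Proposition 11]{MP2}. By compactness, $\rho(C)\leq1$ means that
$m_C$ is bounded on $S_C$. This holds if $C=C_0+0^+C$ with $C_0$ compact, since
then every $u\in S_C$ has a maximizer in $C_0$. Conversely, if $m_C\leq r$ on
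$S_C$ and $C\cap rB\neq\emptyset$, then the closed convex sets $C$ and
$(C\cap rB)+0^+C$ have the same support function.
\end{proof}

\begin{remark}
\label{example}
A variant of the discontinuous convex function in \cite[Section 10]{R70}
separates the two properties. The closed convex set
\[
C:=\{(x,y,t)\in\R^3:x^4\leq y\leq1,\ t\geq0,\ x^2\leq ty\}
\]
has the upward vertical ray as its recession cone, and it projects onto the
compact set $\{x^4\leq y\leq1\}$. So all horizontal linear functions attain
their maxima on $C$, and $C\in\GG_3$ by (\ref{incl}). The lowest point of $C$
over $(x,x^4)$ has height $x^{-2}$ for $0<x\leq1$, hence $C$ is not Motzkin
decomposable. The proof of \cite[Proposition 13]{MP2} takes $N_C^{-1}(S_C)$ to be
compact, but $N_C^{-1}(u)$ contains a ray whenever it is nonempty and $u$ is
orthogonal to a nonzero recession direction.
\end{remark}

Neither $S_C$ nor $m_C|_{S_C}$ changes if $C$ is replaced with its slice
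$C\cap(\lin C)^\perp$, regarded as a subset of the space $(\lin C)^\perp$, which
is spanned by $(0^+C)^0$. We may thus reduce questions on the rank to sets
without lines. For a pointed closed convex cone $K\subseteq\R^n$ we put
\[
\Sigma_K:=S^{n-1}\cap\bd K^0
\]
and fix a unit vector $e$ and a number $c>0$ such that
\begin{equation}
\langle e,d\rangle\geq c\|d\|\qquad\forall d\in K. \label{e}
\end{equation}
Each $u\in\Sigma_K$ is orthogonal to some unit vector of $K$, namely to a unit
normal to $K^0$ at $u$.

\begin{lemma}
\label{boundary}
If $C\in\CC_n$ contains no lines and $K=0^+C$, then
$Z_\alpha(C)=Z_\alpha(m_C|_{\Sigma_K})$ for every $\alpha\geq1$.
\end{lemma}

\begin{proof}
It suffices to treat $\alpha=1$, where only the inclusion $\subseteq$ needs a
proof. On $\inte K^0$ the function $\sigma_C$ is finite, so that
$\partial\sigma_C=N_C^{-1}$ is nonempty valued and locally bounded there. Hence
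$Z_1(C)\subseteq\Sigma_K$.

Let $u\in\Sigma_K$, and suppose that $m_C\leq r$ on a neighborhood of $u$ in
$\Sigma_K$. Take a unit vector $d\in K\cap u^\perp$. For
$v\in S_C\setminus\Sigma_K$, the relation $v+te\in K^0$ with $t\geq0$ implies
$ct\leq-\langle v,d\rangle\leq\|v-u\|$. There is therefore
$t\in(0,\|v-u\|/c]$ such that $v':=v+te\in\bd K^0$. If $v$ is close to $u$, then
$v'\in N_C(x')$ for some $x'$ with $\|x'\|\leq r$. Choose $x$ with $v\in N_C(x)$.
From $\langle v'-v,x'-x\rangle\geq0$ we get $\langle e,x\rangle\leq r$. The set
$\{x\in C:\langle e,x\rangle\leq r\}$ is compact, since by (\ref{e}) it has no
nonzero recession direction. Thus $m_C$ is bounded near $u$ in $S_C$.
\end{proof}

All our examples will be indexed by the Cantor space $2^{\N}$ of subsets of
$\N$. Let $\Sigma$ be a nonempty compact subset of a Euclidean unit sphere,
without isolated points. Enumerate as $(c_j,\tau_j,\delta_j)$, $j\in\N$, all
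triples in which $c_j$ belongs to a fixed countable dense subset of $\Sigma$ and
$\tau_j,\delta_j$ are positive rationals with $\delta_j(1+\tau_j)\leq1$. For
$u\in\Sigma$ and $J\subseteq\N$, put
\[
\psi_j(u):=\tau_j-\frac{\|u-c_j\|^2}{\delta_j},\qquad
\varphi_J(u):=\sup\big(\{0\}\cup\{\psi_j(u):j\in J\}\big).
\]
The function $(J,u)\mapsto\varphi_J(u)$ is l.s.c. We set
\[
W:=\{J\in2^{\N}:\varphi_J(u)<+\infty\text{ for all }u\in\Sigma\}.
\]

\begin{lemma}
\label{code}
The following statements hold.
\begin{enumerate}
\item Every l.s.c. function $\varphi:\Sigma\to[0,+\infty]$ equals $\varphi_J$ for
some $J$.
\item Every countable successor ordinal equals $\rho(\varphi_J)$ for some
$J\in W$.
\item The set $W$ is hard.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take $J:=\{j:\psi_j\leq\varphi\}$. Let $\tau$ be rational with
$0<\tau<\varphi(u)$, and let $\varphi>\tau$ within distance $2r$ of $u$. Fix an
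admissible $\delta$ with $\delta\tau\leq r^2$. Every triple $(c_j,\tau,\delta)$
with $\|c_j-u\|<r$ has its index in $J$. Letting $c_j\to u$, we get
$\varphi_J(u)\geq\tau$. Hence $\varphi_J=\varphi$.

2. The zero function has rank $1$. Let $\beta$ be a countable ordinal. As
$\Sigma$ contains a Cantor set, it contains a countable compact set
$L=\{q_1,q_2,\ldots\}$ whose Cantor--Bendixson derivative $L^{(\beta)}$ is finite
and nonempty. Put $\varphi(q_k):=k$, and $\varphi:=1/\mathrm{dist}(\cdot,L)$
outside $L$. Each sublevel set is the union of a closed set and a finite set, so
$\varphi$ is finite and l.s.c. Since $L$ is nowhere dense, $Z_1(\varphi)=L$. The
subsets of $L$ on which $\varphi$ is bounded are the finite ones, so
$Z_{1+\gamma}(\varphi)=L^{(\gamma)}$ for all $\gamma$. Thus
$\rho(\varphi)=1+\beta+1$, and statement 1 applies.

3. To each finite sequence $s$ in $\N$, of length $|s|$, we assign an index
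$j(s)$ with $\tau_{j(s)}=|s|+1$, and we put $U_s:=\{\psi_{j(s)}>0\}$. We require
the sets $U_{s'}$, where $s'$ runs over the immediate extensions of $s$, to be
pairwise disjoint and to have their closures in $\{\psi_{j(s)}>|s|\}$. This can
be done recursively, since every nonempty open subset of $\Sigma$ contains
infinitely many disjoint nonempty open sets. The map $s\mapsto j(s)$ is
injective, so the map $T\mapsto j(T)$ from trees to $2^{\N}$ is continuous.

If $T$ has an infinite branch, the nested compact sets $\cl U_s$ along it have a
common point, and there $\varphi_{j(T)}=+\infty$. Conversely, if
$\varphi_{j(T)}(u)=+\infty$, then $u\in U_s$ for arbitrarily long $s\in T$. These
sequences are pairwise comparable, so they determine an infinite branch. Now
apply (D1).
\end{proof}

\begin{lemma}
\label{borel}
If $\Gamma\subseteq2^{\N}\times\R^n$ is $\sigma$-compact and has nonempty
sections $\Gamma_J$, then $J\mapsto\cl\conv\Gamma_J$ is a Borel map into $\CC_n$.
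\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $\{(J,x):x\in\conv\Gamma_J\}$ is a continuous image
of a $\sigma$-compact set. Hence, for each open $V$, the set of those $J$ for
which $\conv\Gamma_J$ meets $V$ is $\sigma$-compact.
\end{proof}

\section{Closed convex sets with a closed Gauss range and their Motzkin rank}

In this section we show that the rank measures the strength of all Borel
sufficient conditions for a closed Gauss range, and that it is unbounded for
all but a few recession cones. For a closed convex cone $K\subseteq\R^n$, let
\[
\GG(K):=\{C\in\CC_n:N_C(\R^n)=K^0\}=\{C\in\GG_n:0^+C=K\}.
\]

\begin{theorem}
\label{main}
For a closed convex cone $K\subseteq\R^n$, the following statements are
equivalent:
\begin{enumerate}
\item $K$ is a linear subspace or $\dim K^0\leq2$.
\item Every set in $\GG(K)$ is Motzkin decomposable.
\item $\GG(K)$ is Borel.
\item $\GG(K)$ is analytic.
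\item The Motzkin rank is bounded on $\GG(K)$ by a countable ordinal.
\end{enumerate}
If they fail, then $\GG(K)$ is complete coanalytic, and every countable
successor ordinal is the Motzkin rank of one of its members.

Moreover, $\GG_n$ is Borel for $n\leq2$ and complete coanalytic for $n\geq3$.
\end{theorem}

\begin{theorem}
\label{bounded}
For each countable ordinal $\alpha$, the class
$\{C\in\CC_n:\rho(C)\leq\alpha\}$ is Borel. Every analytic subclass of $\GG_n$ is
contained in one of these classes.
\end{theorem}

\begin{remark}
Suppose that a theorem guarantees $C\in\GG_n$ whenever there is a datum $y$ in a
Polish space $Y$ such that $(C,y)$ belongs to a given Borel set. For Motzkin
decomposability, $y=(C_0,K)$ and the relation is $C=C_0+K$. The sets covered by
such a theorem form an analytic class, so their ranks are bounded. By Theorem
\ref{main}, for every cone violating statement 1 the theorem misses some member
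of $\GG(K)$. Enlarging the class by countably many finitary Borel operations
does not help, because the class they generate is again analytic.
\end{remark}

The epigraphic version of Theorem \ref{main} shows that \cite[Corollaries 15 and
16]{MP2} fail to the same extent.

\begin{corollary}
Let $n\geq2$ and $\alpha$ be a countable ordinal. There is a $1$-Lipschitz convex
function $f:\R^n\to\R$ such that $\partial f(\R^n)=\partial(f0^+)(0)=B$ and
$\rho(\epi f)=\alpha+1$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to $K:=\epi\|\cdot\|\subseteq\R^{n+1}$. A set
$C\in\GG(K)$ is the epigraph of a finite $1$-Lipschitz convex function $f$ with
recession function $f0^+=\|\cdot\|$, and $p\in\partial f(\R^n)$ if and only if
$(p,-1)\in N_C(\R^{n+1})=K^0$.
\end{proof}

The proof of Theorem \ref{main} rests on the next construction.

\begin{lemma}
\label{realize}
Let $n\geq3$ and $K\neq\{0\}$ be a pointed closed convex cone in $\R^n$. Then
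$\Sigma:=\Sigma_K$ is nonempty and has no isolated points, and there is a Borel
map $J\mapsto D_J\in\CC_n$ such that $0^+D_J=K$ and, with $c$ as in (\ref{e}),
\begin{equation}
c\,\varphi_J-1\leq m_{D_J}\leq\varphi_J+1\quad\text{on }\Sigma. \label{compare}
\end{equation}
\end{lemma}

\begin{proof}
The sphere $S^{n-1}$ and its small punctured caps centered at points of $\Sigma$
are connected, and they meet both $\inte K^0$ and the complement of $K^0$. So
they meet $\Sigma$, which proves the first assertion.

Let $E$ be the compact set of pairs $(u,d)$ with $u\in\Sigma$,
$d\in K\cap u^\perp$ and $\|d\|=1$. Define
\begin{align*}
A_J:={}&\{u+td:(u,d)\in E,\ \varphi_J(u)\leq t<+\infty\}\\
&\cup\{(1-1/t)u+td:(u,d)\in E,\ 1\leq t<+\infty\}
\end{align*}
and $D_J:=\cl\conv(A_J+K)$. This is a Borel map by Lemma \ref{borel}. Since
$D_J+K=D_J\subseteq B+K$, we have $0^+D_J=K$.

Fix $v\in\Sigma$. The inclusion $D_J\subseteq B+K$ and the points
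$(1-1/t)v+td$ show that $\sigma_{D_J}(v)=1$. If $\varphi_J(v)$ is finite and
$(v,d)\in E$, then $v+\varphi_J(v)d$ is a maximizer. This gives the upper bound
in (\ref{compare}).

For the lower bound, let $0<r<\varphi_J(v)$. The points of $A_J$ obtained with
$t\leq r$ form a compact set. On it $\langle v,\cdot\rangle<1$, because
$\langle v,d\rangle\leq0$ and because $u\neq v$ for such points of the first
kind. All other points $a\in A_J$ satisfy $\langle e,a\rangle\geq cr-1$.
Therefore, for $\lambda>0$ large enough, the inequality
\[
\langle e,x\rangle+\lambda\big(1-\langle v,x\rangle\big)\geq cr-1
\]
holds on $A_J$. It is preserved by adding vectors of $K$, so it holds on $D_J$.
Every maximizer $x$ of $\langle v,\cdot\rangle$ thus has $\|x\|\geq cr-1$. Letting
$r\uparrow\varphi_J(v)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
Fix a countable base $\mathcal V$ of $S^{n-1}$. We prove by induction that
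\[
\mathcal Z_\alpha:=\{(C,u):u\in Z_\alpha(C)\}
\]
is Borel. We have $u\in Z_0(C)$ if and only if every $V\in\mathcal V$ containing
$u$ meets the $\sigma$-compact set $\{m_C<+\infty\}$. Likewise,
$u\in Z_{\alpha+1}(C)$ if and only if every such $V$ meets the $\sigma$-compact
set $Z_\alpha(C)\cap\{m_C>k\}$ for each $k\in\N$. Both conditions are Borel by
(D2), and limit steps are countable intersections. By (D2) again,
$\{C:Z_\alpha(C)=\emptyset\}$ is Borel.

Now let $\mathcal A\subseteq\GG_n$ be analytic. On
$\CC_n\times\mathcal V\times\N$, the last two factors being discrete, declare
that $(C',V',k')\prec(C,V,k)$ if
\[
\begin{gathered}
C'=C\in\mathcal A,\qquad k'=k+1,\qquad \cl V'\subseteq V,\\
V'\cap S_C\neq\emptyset,\qquad m_C>k\ \text{ on }\cl V'.
\end{gathered}
\]
The last two conditions are Borel by (D2), so $\prec$ is analytic. An infinite
descending chain would give nested nonempty compact subsets of $S_C$, and
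$m_C=+\infty$ at a common point, contradicting $C\in\GG_n$. By (D3), the rank
function $r$ of $\prec$ is bounded by a countable ordinal $\beta$.

We claim that, for $C\in\mathcal A$,
\[
V\cap Z_\alpha(C)\neq\emptyset\ \Longrightarrow\ r(C,V,k)\geq\alpha\quad
\forall k\in\N.
\]
Only the successor step of the induction needs an argument. If $V$ meets
$Z_{\alpha+1}(C)$, there is $v\in V\cap Z_\alpha(C)$ with $m_C(v)>k$. By lower
semicontinuity, a small $V'\in\mathcal V$ containing $v$ satisfies
$(C,V',k+1)\prec(C,V,k)$, and $r(C,V',k+1)\geq\alpha$ by the induction hypothesis.
This proves the claim, and hence $\rho\leq\beta+1$ on $\mathcal A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\mbox{}[1 $\Longrightarrow$ 2] After passing to slices, $K$ is pointed and
$\Sigma_K$ has at most two points. Apply Lemma \ref{boundary} and Proposition
\ref{basic}.

[2 $\Longrightarrow$ 3] Here $\GG(K)=\{C:\rho(C)\leq1,\ 0^+C=K\}$. The condition
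$K\subseteq0^+C$ is closed, and the condition $0^+C\setminus K\neq\emptyset$ is
Borel by (D2). Apply Theorem \ref{bounded}.

The implication [3 $\Longrightarrow$ 4] is trivial, and [4 $\Longrightarrow$ 5]
is contained in Theorem \ref{bounded}.

[5 $\Longrightarrow$ 1] Suppose that 1 fails, and put $L:=\lin K$. Lemma
\ref{realize} applies to the cone $K\cap L^\perp$ in the space $L^\perp$. By
(\ref{compare}), the functions $m_{D_J}$ and $\varphi_J$ are bounded on the same
subsets of $\Sigma$. Lemma \ref{boundary} then gives
\[
\rho(D_J+L)=\rho(\varphi_J).
\]
By Lemma \ref{code}, all countable successor ordinals occur as ranks in $\GG(K)$,
so 5 fails.

In the latter situation, the preimage of each of the classes $\GG(K)$ and $\GG_n$
under the Borel map $J\mapsto D_J+L$ is $W$. Both classes are therefore hard.
They are coanalytic, being defined by requiring for all $u\in S^{n-1}$ the Borel
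conditions
\[
u\in K^0\Longleftrightarrow m_C(u)<+\infty
\qquad\text{and}\qquad
(C,u)\in\mathcal Z_0\Longrightarrow m_C(u)<+\infty,
\]
respectively. Finally, cones violating 1 exist for every $n\geq3$, while for
$n\leq2$ we have shown that $\GG_n=\{C:\rho(C)\leq1\}$.
\end{proof}

\begin{remark}
The function $\sigma_{D_J}$ is l.s.c., does not exceed $\|\cdot\|$ on $K^0$, and
equals $\|\cdot\|$ on $\bd K^0$. It is thus continuous relative to $K^0$. By
\cite[Theorem 3.10]{DL}, all ranks already occur among the Hausdorff limits of
Motzkin decomposable sets.
\end{remark}

\section{Sets defined by real analytic, semialgebraic and smooth constraints}

The possible ranks depend sharply on the way in which a set is described.

\begin{theorem}
\label{three}
Let $n\geq3$.
\begin{enumerate}
\item If $C\in\GG_n$ is the solution set of finitely many inequalities
$g_i\leq0$, with $g_i:\R^n\to\R$ convex and real analytic, then $C$ is Motzkin
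decomposable.
\item If $C\in\GG_n$ is semialgebraic, then $\rho(C)\leq n-1$, and this bound is
attained.
\item Every countable successor ordinal is the Motzkin rank of a set
$\{g\leq0\}$, with $g:\R^n\to\R$ convex, of class $C^\infty$, and negative at the
origin.
\end{enumerate}
\end{theorem}

Following \cite{MNS}, we call $C$ a \emph{Frank--Wolfe set} if every polynomial of
degree at most two that is bounded below on $C$ attains its infimum there. All
linear images of such a set are closed, since $A(C)$ is closed if and only if
$\|Ax-b\|^2$ attains its infimum on $C$ for every $b$. The closedness of all
linear images implies in turn that $N_C(\R^n)=\barr C$.

\begin{theorem}
\label{FW}
For $n\geq3$, each of the following subclasses of $\CC_n$ is complete
coanalytic:
\begin{enumerate}
\item the Frank--Wolfe sets;
\item the sets all of whose linear images are closed;
\item the sets with $N_C(\R^n)=\barr C$.
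\end{enumerate}
Moreover, no analytic subclass of the third class contains all Frank--Wolfe sets
with $C^\infty$ boundary.
\end{theorem}

Both theorems use the following family. Points of $\R^n$ are written as
$(x,t)\in\R^{n-1}\times\R$, and $\pi(x,t):=x$.

\begin{lemma}
\label{smooth}
Let $n\geq3$ and $\Sigma:=S^{n-2}$. There are convex $C^\infty$ functions $g_J$
on $\R^n$ with $g_J(0)<0$ such that $J\mapsto C_J:=\{g_J\leq0\}$ is Borel, $t$ is
bounded below on $C_J$, $0^+C_J=\{0\}\times\R_+$, and
\begin{gather}
C_J\cap(\Sigma\times\R)=\epi\varphi_J, \label{trace}\\
\pi(C_J)=\inte B\cup\{u\in\Sigma:\varphi_J(u)<+\infty\}. \label{shadow}
\end{gather}
One has $\rho(C_J)=\rho(\varphi_J)$. If $J\in W$, then $C_J$ is a Frank--Wolfe
set; otherwise $N_{C_J}(\R^n)\neq\barr C_J$.
\end{lemma}

\begin{proof}
Let $\theta(s):=\int_0^se^{-1/r}\,dr$ for $s>0$ and $\theta(s):=0$ for $s\leq0$.
This is a convex $C^\infty$ function with $0\leq\theta'\leq1$. Put
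\begin{align*}
p_j(x,t)&:=\delta_j(\tau_j-t)-\|x-c_j\|^2,\\
g_J(x,t)&:=\|x\|^2-1+\theta(-t)+\sum_{j\in J}2^{-j}\theta\big(p_j(x,t)\big).
\end{align*}
The coefficients of the polynomials $p_j$ are uniformly bounded, so the series
and all its derivatives converge locally uniformly, uniformly in $J$. Hence $g_J$
is $C^\infty$ and depends continuously on $J$, and Lemma \ref{borel} will apply.
Since $p_j(0)<0$, we have $g_J(0)=-1$.

The function $(a,b)\mapsto a+\theta(b-a)$ is convex and nondecreasing in $a$, and
$p_j+\|x\|^2$ is affine. Therefore $\|x\|^2+\theta(p_j)$ is convex. Up to the
summand $\theta(-t)-1$, the function $g_J$ is a convex combination of these
functions and $\|x\|^2$. So it is convex.

On $C_J$ we have $\|x\|\leq1$ and $\theta(-t)\leq1$, and $g_J$ is nonincreasing in
$t$. This gives the lower bound on $t$ and the recession cone. For $u\in\Sigma$,
the inequality $g_J(u,t)\leq0$ means that $t\geq0$ and $p_j(u,t)\leq0$ for all
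$j\in J$, which is (\ref{trace}). By dominated convergence,
$g_J(x,t)\to\|x\|^2-1$ as $t\to+\infty$, and (\ref{shadow}) follows. Consequently,
\begin{equation}
\sigma_{C_J}(u,0)=1,\qquad m_{C_J}(u,0)=\sqrt{1+\varphi_J(u)^2}\qquad
\forall u\in\Sigma. \label{mvalue}
\end{equation}
Together with Lemma \ref{boundary}, this proves the assertions on the rank and on
the case $J\notin W$.

Let $J\in W$. Then $C_J$ is the epigraph of a finite l.s.c. function
$f:B\to[t_0,+\infty)$, for some $t_0\in\R$. Write a quadratic function that is
bounded below on $C_J$ as
\[
q(x,t)=a(t-t_0)^2+\ell(x)(t-t_0)+q_0(x),
\]
with $\ell$ affine. Necessarily $a\geq0$. If $a>0$, then $q$ is coercive on $C_J$.
If $a=0$, then $\ell\geq0$ on $B$, and minimizing $q$ on $C_J$ amounts to
minimizing the l.s.c. function $\ell\,(f-t_0)+q_0$ on the compact set $B$. In both
cases the infimum is attained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
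1. We use induction on the number $p$ of inequalities, in all dimensions at once.
The case $p=0$ is trivial. Restricting the functions to $(\lin C)^\perp$, we may
assume that $C$ contains no lines. Let $K:=0^+C$ and $d\in K\setminus\{0\}$.

Each $g_i$ is nonincreasing on all lines of direction $d$
\cite[Theorem 8.6]{R70}. If it is constant on a segment of one of them, then it is
constant on that line by analyticity, and hence on all of them
\cite[Corollary 8.6.1]{R70}. Let $I_d$ be the set of indices for which this
happens; the other functions are strictly decreasing on all these lines. As $C$
contains no lines, $I_d$ has fewer than $p$ elements. Put
\[
C^d:=\{x:g_i(x)\leq0\ \ \forall i\in I_d\}\supseteq C+\R d,\qquad
P_d:=K^0\cap d^\perp .
\]
The barrier cones of $C^d$ and $C+\R d$ are contained in $P_d$. On the other hand,
if $u\in P_d$, then $u\in N_C(x)$ for some $x$, and so $u\in N_C(x+d)$. Near $x+d$
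the sets $C$ and $C^d$ coincide. Thus
\begin{equation}
\text{each }u\in P_d\text{ attains its maximum over }C^d\text{ at a point of }C.
\label{att}
\end{equation}
It follows that $N_{C^d}(\R^n)=P_d$ and, by comparing support functions, that
$C^d=\cl(C+\R d)$. By the induction hypothesis, $C^d=Q+0^+C^d$ with $Q$ compact.

The open convex sets $V_t:=\{x:g_i(x+td)<0\ \ \forall i\notin I_d\}$ increase with
$t$. Their union $V$ contains $C+\R d$, so $C^d\subseteq\cl V$. In fact
$C^d\subseteq V$. Otherwise, separation gives $x\in C^d$ and $u$ with
$\langle u,y\rangle<\langle u,x\rangle$ for all $y\in V$. Then
$u\in N_{C^d}(x)\subseteq P_d$, and since $C\subseteq V$ this contradicts
(\ref{att}).

By compactness, $Q\subseteq V_t$ for some $t$, whence $Q+td\subseteq C$. Every
$u\in P_d$ attains its maximum over $C^d$ on $Q$, hence also on $Q+td$. So $m_C$
is bounded on $P_d\cap S^{n-1}$. The cone $P_d=N_{C^d}(\R^n)$ depends only on
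$I_d$, so there are finitely many such cones, and they cover $\Sigma_K$. Thus $m_C$
is bounded on $\Sigma_K$, and $\rho(C)\leq1$ by Lemma \ref{boundary}.

2. A closed nowhere dense semialgebraic subset of a nonempty semialgebraic set has
smaller dimension, by \cite[Proposition 2.8.13]{BCR}. Pass to the slice of $C$ and
let $K$ be its recession cone. Then $\dim\Sigma_K\leq n-2$. For finite $k$, the
sets $Z_k(m_C|_{\Sigma_K})$ are semialgebraic by the Tarski--Seidenberg theorem,
and by Remark \ref{baire} their dimensions decrease strictly as long as they are
nonempty. Hence $Z_{n-1}(C)=\emptyset$ by Lemma \ref{boundary}.

For sharpness, define $\varphi$ on $S^{n-2}$ by $\varphi(u):=1/|u_i|$, where $u_i$
is the first nonzero coordinate of $u$. It is finite and semialgebraic, and its
sublevel sets are closed. One has
\[
Z_k(\varphi)=\{u\in S^{n-2}:u_1=\cdots=u_k=0\}\qquad(k\leq n-1),
\]
so $\rho(\varphi)=n-1$. Choose $J$ with $\varphi=\varphi_J$. The set
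$C:=\cl\conv\epi\varphi$ is semialgebraic and lies between $\epi\varphi$ and
$C_J$. It therefore has the same recession cone as $C_J$ and also satisfies
(\ref{mvalue}). Thus $\rho(C)=n-1$.

3. Combine Lemmas \ref{code} and \ref{smooth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{FW}]
The sets $C_J$ have $C^\infty$ boundaries, because $g_J(0)<0$. By Lemma
\ref{smooth}, every subclass of the third class that contains the smooth
Frank--Wolfe sets has preimage $W$ under $J\mapsto C_J$, and so it is hard.

For a polynomial $q$ of degree at most two, let $v_k(C,q)$ be its infimum on
$C\cap kB$. This function is l.s.c. in $(C,q)$. The infimum of $q$ on $C$ is finite
and unattained if and only if
\[
-\infty<\inf_kv_k(C,q)<v_j(C,q)\qquad\forall j\in\N,
\]
which is a Borel condition. The three classes are obtained by excluding it for all
$q$, for all $q=\|A\cdot-b\|^2$ with $A\in\R^{n\times n}$ and $b\in\R^n$, and for
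all linear $q$, respectively. Hence they are coanalytic.
\end{proof}

\section{Minkowski and generalized Minkowski sets}

For these sets the change of behavior occurs one dimension later.

\begin{theorem}
\label{mink}
The class of Minkowski sets and the class of generalized Minkowski sets in $\R^n$
are Borel for $n\leq3$ and complete coanalytic for $n\geq4$.
\end{theorem}

\begin{corollary}
\label{minkf}
The l.s.c. proper convex functions on $\R^n$ with a generalized Minkowski epigraph
form a Borel class if and only if $n\leq2$.
\end{corollary}

For $y\in C$, let $k(C,y)$ be the dimension of the smallest face of $C$ containing
$y$, and let $l(C):=\dim\lin C$. We shall use the following form of Klee's
representation theorem \cite{Kl57} (see also \cite{MP}).

\begin{lemma}
\label{klee}
A set $C\in\CC_n$ fails to be generalized Minkowski if and only if there are $x$
and $d$ such that
\begin{equation}
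x\in C,\qquad d\in0^+C\setminus\lin C,\qquad k(C,x+d)\leq l(C)+1. \label{ray}
\end{equation}
\end{lemma}

\begin{proof}
By \cite[Theorem 17]{MP2}, whose proof does not use Proposition 13 of that paper,
$C$ is generalized Minkowski if and only if its slice $C\cap(\lin C)^\perp$ is
Minkowski. The faces of $C$ are the sums of $\lin C$ with the faces of the slice.
We may therefore assume that $C$ contains no lines. Then (\ref{ray}) is solvable if
and only if some face of $C$ is a halfline. A relative interior point of such a
face is not a convex combination of extreme points. If there is no such face, then
$C$ is Minkowski by \cite[Theorem 18.5]{R70}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mink}]
We have $k(C,y)\geq j$ if and only if $y\pm d_i\in C$ for some linearly independent
$d_1,\ldots,d_j$. Hence $k$ is a Borel function by (D2), and similarly so is $l$.
Thus (\ref{ray}) is a Borel condition on $(C,x,d)$, and the generalized Minkowski
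sets form a coanalytic class. The Minkowski sets are those of its members with
$l(C)=0$.

Let $n\leq3$. In a closed convex set of dimension at most $3$, the points whose
smallest face has dimension at least $2$ form a relatively open subset. Indeed, near
a relative interior point of a two dimensional face, a three dimensional convex set
coincides with a halfspace. Applying this to the slice of $C$, we see that
$\{y\in C:k(C,y)\leq l(C)+1\}$ is closed. For each $C$, the solutions $(x,d)$ of
(\ref{ray}) thus form a $\sigma$-compact set, and both classes are Borel by (D2).

Let $n\geq4$, and take the sets $C_J\subseteq\R^{n-2}\times\R$ of Lemma
\ref{smooth}. In $\R^{n-2}\times\R\times\R$, define
\[
P_J:=\{(x,y,t):(x,t)\in C_J,\ y^2\leq t\},\qquad Q:=B\times\{0\}\times\R_+,
\]
and $M_J:=\cl\conv(P_J\cup Q)$. The map $J\mapsto M_J$ is Borel by Lemma
\ref{borel}. Since $Q\subseteq M_J\subseteq\{\|x\|\leq1,\ y^2\leq t\}$, the recession
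cone of $M_J$ is the upward vertical ray. In particular, $M_J$ contains no lines. It
remains to prove that $M_J$ is Minkowski if and only if $J\in W$.

If $J\in W$, then by (\ref{shadow}), for every $(x,y)\in B\times\R$, both points
$(x,y\pm1,t)$ belong to $P_J$ when $t$ is large. So no vertical halfline is a face of
$M_J$, and $M_J$ is Minkowski.

If $\varphi_J(u)=+\infty$, consider the face $F:=M_J\cap\{x=u\}$, which is exposed by
$(u,0,0)$. Write a point of $F$ as
\[
(u,y,t)=\lim_k\big[\lambda_k(x_k,y_k,t_k)+(1-\lambda_k)(x_k',0,t_k')\big],
\]
where $\lambda_k\in[0,1]$ and the two points belong to $P_J$ and $Q$, respectively.
Then $\lambda_kt_k$ is bounded and $\lambda_k(1-\langle u,x_k\rangle)\to0$. If
$\lambda_k$ did not tend to $0$, a subsequence of $(x_k,t_k)$ would converge to a
point of $C_J$ over $u$, contrary to (\ref{shadow}). Hence $\lambda_k\to0$ and
\[
y^2=\lim_k\lambda_k^2y_k^2\leq\lim_k\lambda_k(\lambda_kt_k)=0 .
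\]
Thus $F=\{u\}\times\{0\}\times\R_+$ is a halfline, and $M_J$ is not Minkowski.
\end{proof}

\begin{proof}[Proof of Corollary \ref{minkf}]
The epigraphs in question form a Borel subclass of $\CC_{n+1}$, given by
$(0,1)\in0^+C$ and $(0,-1)\notin0^+C$, and all the sets $M_J$ belong to it.
\end{proof}

\section{Linear images and constraint qualifications in this setting}

Many sufficient conditions are known for the closedness of a linear image of a
closed convex set or cone; see \cite[Section 9]{R70} and \cite{Pa}. No Borel
condition is both necessary and sufficient, even for a single projection.

\begin{theorem}
\label{image}
Let $n\geq2$ and $A:\R^n\to\R^{n-1}$ be linear and surjective.
\begin{enumerate}
\item The class of sets $C\in\CC_n$ with $A(C)$ closed is Borel for $n=2$ and
complete coanalytic for $n\geq3$.
\item The class of cones $K\in\CC_n$ with $A(K)$ closed is Borel for $n\leq3$ and
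complete coanalytic for $n\geq4$.
\end{enumerate}
\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{FW}, the relation $b\in\cl A(C)\setminus A(C)$ is
Borel in $(C,b)$, and the cones form a closed subset of $\CC_n$. So both classes are
coanalytic. An interval differs from its closure by at most two points, and a planar
convex cone by at most two open rays. The Borel assertions thus follow from (D2).

For hardness we may choose coordinates freely. By (\ref{shadow}), $\pi(C_J)$ is
closed if and only if $J\in W$. The closed convex cone generated by
$C_J\times\{1\}$ depends on $J$ in a Borel way by Lemma \ref{borel}, and by
\cite[Theorem 8.2]{R70} it equals
\[
\R_+(C_J\times\{1\})\cup(0^+C_J\times\{0\}).
\]
Its image under $(x,t,\lambda)\mapsto(x,\lambda)$ is $\R_+(\pi(C_J)\times\{1\})$,
which is again closed if and only if $J\in W$.
\end{proof}

Pataki \cite{Pa} obtained an exact closedness criterion for the duals of \emph{nice}
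cones. A closed convex cone $K$ is nice if, for each face $F$, every linear function
that is nonnegative on $F$ agrees on $F$ with one that is nonnegative on $K$. Our
last result shows that this hypothesis has no Borel description either. It also
covers the \emph{basic constraint qualification} for a convex function
$h:\R^n\to\R$, which requires that $N_{\{h\leq0\}}(y)=\R_+\partial h(y)$ whenever
$h(y)=0$. This is the condition under which every solution of every linear problem
with constraint $h\leq0$ has a Lagrange multiplier.

\begin{theorem}
None of the following classes is analytic:
\begin{enumerate}
\item the convex functions $h:\R^2\to\R$ satisfying the basic constraint
qualification;
\item the closed convex subsets of $\R^3$ all of whose faces are exposed;
\item the nice cones in $\R^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Sigma:=S^1$ and, with $s_+:=\max\{s,0\}$ and $1/\infty:=0$, put
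\[
h_J(y):=\sup_{v\in\Sigma}\frac{(\langle v,y\rangle-1)_+}{1+\varphi_J(v)}
+\big(\|y\|^2-1\big)_+^2 .
\]
This is a finite nonnegative convex function with zero set $B$. It is upper
semicontinuous in $(J,y)$, so Lemma \ref{borel}, applied to strict epigraphs, shows
that $E_J:=\epi h_J$ and the closed cone $K_J$ generated by $E_J\times\{1\}$ are Borel
functions of $J$. We show that each of the three properties, for $h_J$, $E_J$ and
$K_J$ respectively, is equivalent to $J\in W$.

For $u\in\Sigma$ we have
\[
\frac{u}{1+\varphi_J(u)}\in\partial h_J(u)\subseteq N_B(u)=\R_+u .
\]
At $y=(1+r)u$, with $r>0$, the numerators in the supremum are at most $r$, and they
vanish unless $\langle v,u\rangle>1/(1+r)$. By the lower semicontinuity of
$\varphi_J$,
\begin{equation}
\varphi_J(u)=+\infty\ \Longrightarrow\ h_J((1+r)u)=o(r)\quad(r\downarrow0).
\label{flat}
\end{equation}
Thus $\partial h_J(u)\neq\{0\}$ if and only if $\varphi_J(u)<+\infty$. This settles
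the first class.

Because of its second summand, $h_J$ is affine on a nondegenerate segment only if the
segment lies in $B$. The nonempty proper faces of $E_J$ are therefore the disc
$B\times\{0\}$ and the points of the graph over $\{\|y\|\geq1\}$. The disc and the
points over $\{\|y\|>1\}$ are exposed. A point $(u,0)$ with $u\in\Sigma$ is exposed if
and only if $\partial h_J(u)\neq\{0\}$. This settles the second class.

The cone $K_J$ is pointed, and its nonzero proper faces are rays, except for the cone
over the disc. On a ray the required extension exists by pointedness. Hence $K_J$ is
nice if and only if, for every affine function $a$ that is nonnegative on $B$, there
is $\mu\in\R$ with $a(y)+\mu t\geq0$ on $E_J$. Such a function has the form
$a(y)=\beta+\gamma(1-\langle u,y\rangle)$ with $\beta,\gamma\geq0$ and $u\in\Sigma$. If
$\varphi_J(u)$ is finite, one can take $\mu:=\gamma(1+\varphi_J(u))$. If it is
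infinite, (\ref{flat}) shows that no $\mu$ works for $\beta=0$ and $\gamma=1$. This
settles the third class.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry},
Springer, 1998.

\bibitem{Bo} B. Bossard, A coding of separable Banach spaces. Analytic and
coanalytic families of Banach spaces, \emph{Fund. Math.} 172 (2002), 117--152.

\bibitem{DL} D. D\"orfler, A. L\"ohne, Convex sets approximable as the sum of a
compact set and a cone, arXiv:2401.09026.

\bibitem{GGMT} M. A. Goberna, E. Gonz\'alez, J. E. Mart\'{\i}nez-Legaz,
M. I. Todorov, Motzkin decomposition of closed convex sets, \emph{J. Math. Anal.
Appl.} 364 (2010), 209--221.

\bibitem{GMT} M. A. Goberna, J. E. Mart\'{\i}nez-Legaz, M. I. Todorov, On Motzkin
decomposable sets and functions, \emph{J. Math. Anal. Appl.} 372 (2010), 525--537.

\bibitem{HL} P. Holick\'y, M. Laczkovich, Descriptive properties of the set of
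exposed points of compact convex sets in $\R^3$, \emph{Proc. Amer. Math. Soc.} 132
(2004), 3345--3347.

\bibitem{IMT} A. N. Iusem, J. E. Mart\'{\i}nez-Legaz, M. I. Todorov, Motzkin
predecomposable sets, \emph{J. Global Optim.} 60 (2014), 635--647.

\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KW} A. S. Kechris, W. H. Woodin, Ranks of differentiable functions,
\emph{Mathematika} 33 (1986), 252--278.

\bibitem{Kl57} V. Klee, Extremal structure of convex sets, \emph{Arch. Math.} 8
(1957), 234--240.

\bibitem{Kl60} V. Klee, Asymptotes and projections of convex sets, \emph{Math.
Scand.} 8 (1960), 356--362.

\bibitem{MNS} J. E. Mart\'{\i}nez-Legaz, D. Noll, W. Sosa, Non-polyhedral extensions
of the Frank-and-Wolfe theorem, arXiv:1805.03451.

\bibitem{MP} J. E. Mart\'{\i}nez-Legaz, C. Pintea, Closed convex sets of Minkowski
type, \emph{J. Math. Anal. Appl.} 444 (2016), 1195--1202.

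\bibitem{MP1} J. E. Mart\'{\i}nez-Legaz, C. Pintea, Closed convex sets with an open
or closed Gauss range, \emph{Math. Program.} 189 (2021), 433--450.

\bibitem{MP2} J. E. Mart\'{\i}nez-Legaz, C. Pintea, Closed convex sets of Motzkin and
generalized Minkowski types, arXiv:2301.09504.

\bibitem{Pa} G. Pataki, On the closedness of the linear image of a closed convex
cone, \emph{Math. Oper. Res.} 32 (2007), 395--412.

\bibitem{PZ} D. Pokorn\'y, L. Zaj\'{\i}\v{c}ek, Remarks on WDC sets, arXiv:1905.12709.

\bibitem{R70} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press,
1970.

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, \emph{Variational Analysis}, Springer,
1998.

\bibitem{So} V. Soltan, On M-decomposable sets, \emph{J. Math. Anal. Appl.} 485
(2020), 123816.

\bibitem{Wu} H. Wu, The spherical images of convex hypersurfaces, \emph{J.
Differential Geom.} 9 (1974), 279--290.

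\end{thebibliography}

\end{document}
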